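\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Kh}{\hat{\mathscr{K}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\lh}{\hat\lambda}

\title{Domination or Minimaxity: Hybrid Regularisation of\\ Functional Linear Models under Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The hybrid estimator of Chakraborty and Panaretos exempts $r$ leading principal components from the Tikhonov penalty. Its theory compares it with the Tikhonov estimator at a common deterministic ridge parameter $\rho$, where it gains a term of order $\rho^2$ by reducing bias. Its algorithm, however, selects $\rho$ by generalised cross-validation. We ask what the hybrid gains when each estimator selects its own $\rho$, and answer this for Gaussian models with covariance eigenvalues $\lambda_j\sim cj^{-\alpha}$. For slopes in the Cameron--Martin space of the covariate, the mean squared error falls by an explicit constant factor, and the entire gain is in variance. For rougher slopes of regular decay, the gain is of exact order $\rho$. For a topologically generic rough slope, the hybrid is worse at infinitely many sample sizes, by a factor that is unbounded in $\alpha$. Together these results give a sharp dichotomy. Over the class of slopes with coefficients bounded by $Dj^{-\eta}$, the cross-validated hybrid eventually improves on the cross-validated Tikhonov estimator if and only if $2\eta\ge\alpha+1$, and it attains the minimax rate if and only if $2\eta<\alpha+1$. Cross-validating $r$ as well restores the minimax rate for every $\eta$.

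\medskip
\noindent\textbf{Keywords:} functional data analysis, generalised cross-validation, mean integrated squared error, principal components, saturation, Tikhonov regularisation.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Functional Linear Models and the Hybrid Estimator}

Let $(y_i,X_i)$, $i=1,\dots,n$, be independent observations from the model
\[
y=\mu_0+\langle X,\beta\rangle+\epsilon ,
\]
where the covariate $X$ and the slope $\beta$ belong to an infinite-dimensional separable Hilbert space $\HH$. The covariance operator $\K$ of $X$ is compact, so any estimator of $\beta$ has to be regularised. The standard devices are a Tikhonov penalty $\rho\|\beta\|^2$ and truncation of the principal component expansion. When the eigenvalues of $\K$ decay like $j^{-\alpha}$ and the coefficients of $\beta$ like $j^{-\eta}$, the benchmark for both is the minimax rate $n^{-(2\eta-1)/(\alpha+2\eta)}$ of Hall and Horowitz \cite{HH}.

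Chakraborty and Panaretos \cite{CP} proposed a hybrid that fits the first $r$ empirical principal components by least squares and penalises only the others, with $r$ fixed. They established two properties. First, a suitable deterministic $\rho$ gives the minimax rate. Second, suppose that the hybrid and the Tikhonov estimator use the same deterministic $\rho$, tending to zero slowly enough. Then the hybrid has the smaller mean squared error (MSE) for all large $n$, provided $\beta$ is not orthogonal to the first $r$ eigenfunctions. The margin is of order $\rho^2$, and is the squared bias saved on the exempted components.

The procedure they recommend for practice (\cite{CP}, Algorithm 1) fixes $r$ through a condition index and then chooses $\rho$ by generalised cross-validation (GCV). Neither property has been established for that procedure. In particular, there is no reason for GCV to return the same $\rho$ for both estimators.

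\subsection{Common vs Cross-Validated Tuning and Our Contributions}

Our question is what the exemption of $r$ components achieves when each estimator is tuned by its own GCV criterion. It turns out that the main effect of the exemption is to move the selected $\rho$. This indirect effect is of a larger order than the direct one, and it can have either sign.

\begin{itemize}
\item[(i)] If $\sum_j\langle\beta,\phi_j\rangle^2/\lambda_j<\infty$, where $(\lambda_j,\phi_j)$ is the spectrum of $\K$, the ratio of the two MSEs converges. The limit is the share of this sum contributed by $j>r$, raised to the power $(\alpha+1)/(2\alpha+1)$ (Theorem \ref{smooth}).
\item[(ii)] For rougher slopes of regular decay, the hybrid gains an explicit positive multiple of $\rho$ (Theorem \ref{rough}).
\item[(iii)] Every smoothness class with $2\eta<\alpha+1$ contains a residual set of slopes at which the hybrid loses by a constant factor infinitely often (Theorem \ref{reversal}).
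\item[(iv)] On each smoothness class, exactly one of the two properties found in \cite{CP} survives cross-validation (Theorem \ref{dichotomy}).
\item[(v)] The alternative suggested in \cite{CP}, cross-validation of both $r$ and $\rho$, attains the minimax rate on every class (Theorem \ref{double}).
\end{itemize}
All statements concern the unconditional MSE at the global minimiser of the observed criterion, with random design and with $\K$ and the noise variance unknown.

GCV is due to Craven and Wahba \cite{CW}, and Li \cite{Li} proved its asymptotic optimality for prediction in ridge regression. Misiakiewicz and Saeed \cite{MS} give uniform guarantees for prediction with infinite-dimensional random features. The earlier work closest to ours is that of Wahba and Wang \cite{WW} and Lukas \cite{Lu}. They studied, for a known operator, how the minimisers of expected prediction criteria perform in stronger norms. The fact that such tuning undersmooths very smooth solutions, which lies behind the rate in Theorem \ref{smooth}, goes back to them. Jahn and Kirilin \cite{JK} proved that spectral truncation tuned by the observed GCV criterion is order-optimal in the strong norm, in probability and for a known operator. Theorem \ref{double} is a counterpart of their result. Kim et al.\ \cite{Kim} compare optimally tuned spectral filters instance by instance, up to constant factors. Bounds of these kinds cannot decide our comparison, which turns on leading constants and second-order terms. To our knowledge, (i)--(iv) are new even for a known operator.

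Section \ref{prelim} fixes notation and Section \ref{motiv} explains the mechanism. Sections \ref{main} and \ref{dbl} state the results, and all proofs are in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Hilbert, Euclidean and operator norms, $\preceq$ for the order on self-adjoint operators, and $\K_\rho=\K+\rho\mathscr I$. Put $N=n-1$ and
\[
\Kh=\frac1N\sum_{i=1}^n(X_i-\bar X)\otimes(X_i-\bar X)=\sum_{j=1}^N\lh_j\,\hat\phi_j\otimes\hat\phi_j,\qquad
\hat C=\frac1N\sum_{i=1}^n(y_i-\bar y)(X_i-\bar X).
\]
The choice of divisor only rescales $\rho$, so it does not affect a cross-validated estimator. Eigenvalues are listed in non-increasing order. With $\beta_j=\langle\beta,\phi_j\rangle$, define
\[
H_r=\sum_{j\le r}\frac{\beta_j^2}{\lambda_j},\qquad
B_r=\sum_{j>r}\frac{\beta_j^2}{\lambda_j}\in[0,\infty],\qquad
S_r(\rho)=\sum_{j>r}\frac{\beta_j^2}{\lambda_j+\rho}.
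\]
Thus $B_0=H_r+B_r$ is the squared Cameron--Martin norm of $\beta$. For $\eta>1/2$ and a fixed $D>0$, let
\[
\Theta_\eta=\{\beta\in\HH:\ |\beta_j|\le Dj^{-\eta}\text{ for all }j\ge1\}.
\]

\section{Motivation: What Cross-Validation Sees}\label{motiv}

The following calculation is heuristic and is not used in the proofs. Suppose that $\lambda_j\sim cj^{-\alpha}$ and $0<B_r<\infty$. GCV tracks the prediction risk, which for small $\rho$ is approximately
\[
\rho^2B_r+\frac{\text{const}}{n\rho^{1/\alpha}} .
\]
It should therefore select $\rho$ proportional to $(nB_r)^{-\alpha/(2\alpha+1)}$. This is too small for estimating $\beta$, and the MSE at such a $\rho$ is dominated by its variance, which is proportional to $n^{-1}\rho^{-1-1/\alpha}$.

The first $r$ components contribute a negligible part of that MSE. Under the Tikhonov penalty, however, they contribute a fixed fraction $H_r/B_0$ of the squared bias that GCV sees. To protect these few components, GCV lowers $\rho$ for all the others. Exempting them allows a larger $\rho$ and so reduces the variance.

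Whether a larger $\rho$ is desirable depends on the slope. Suppose that $\beta$ has an isolated block of high-frequency coefficients that is barely worth fitting for prediction. The leading components may then be what keeps $\rho$ small enough to recover the block. Once they are exempted, GCV abandons the block, at a substantial cost in estimation error.

\section{The Cross-Validated Hybrid Estimator}\label{main}

\subsection{Definition}

For an integer $0\le r\le N/2$ and $\rho\in[0,\infty]$, the hybrid estimator of \cite{CP}, computed from centred data, is
\[
\hat\beta_{r,\rho}=\sum_{j\le r}\frac{\langle\hat C,\hat\phi_j\rangle}{\lh_j}\,\hat\phi_j+\sum_{r<j\le N}\frac{\langle\hat C,\hat\phi_j\rangle}{\lh_j+\rho}\,\hat\phi_j .
\]
The case $r=0$ is the Tikhonov estimator. Counting the intercept, the trace of the hat matrix is $\mathrm{df}_r(\rho)=1+r+\sum_{j>r}\lh_j/(\lh_j+\rho)$. The usual GCV criterion is, up to a constant factor,
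\[
G_r(\rho)=\frac{N\sum_{i=1}^n\big(y_i-\bar y-\langle X_i-\bar X,\hat\beta_{r,\rho}\rangle\big)^2}{\{n-\mathrm{df}_r(\rho)\}^2},
\]
extended to $\rho=0$ and $\rho=\infty$ by continuity.

\begin{definition}
Let $\hat\rho_r$ be the largest minimiser of $G_r$ on $[0,\infty]$. The cross-validated hybrid estimator is $\hat\beta_{r,\hat\rho_r}$, and its MSE is
\[
M_{n,r}=M_{n,r}(\beta)=\E\|\hat\beta_{r,\hat\rho_r}-\beta\|^2 .
\]
In particular, $M_{n,0}$ is the MSE of the cross-validated Tikhonov estimator.
\end{definition}

\subsection{Theoretical Properties}

The following assumptions are in force throughout.
\begin{itemize}
\item[\textbf{(A1)}] $X$ is Gaussian, and $\epsilon\sim N(0,\sigma^2)$ is independent of $X$, with $\sigma>0$.
\item[\textbf{(A2)}] $\K$ is injective and $j^{\alpha}\lambda_j\to c\in(0,\infty)$ for some $\alpha>1$.
\item[\textbf{(A3)}] Whenever $r\ge1$ is held fixed, $\lambda_r>\lambda_{r+1}$.
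\end{itemize}
No other spacing of the eigenvalues is needed. We abbreviate
\[
\gamma=1/\alpha,\qquad \nu=\sigma^2c^{\gamma}\,\Gamma(2-\gamma)\Gamma(1+\gamma).
\]
Our first result confirms the calculation of Section \ref{motiv}.

\begin{theorem}\label{smooth}
Fix $r\ge0$ and suppose that $B_0<\infty$. Then
\[
n^{\frac{\alpha}{2\alpha+1}}M_{n,r}\longrightarrow\frac{1}{\alpha-1}\,\nu^{\frac{\alpha}{2\alpha+1}}\,(2\alpha B_r)^{\frac{\alpha+1}{2\alpha+1}} .
\]
Consequently, for $\beta\ne0$,
\begin{equation}\label{ratio}
\frac{M_{n,r}}{M_{n,0}}\longrightarrow\left(\frac{B_r}{H_r+B_r}\right)^{\frac{\alpha+1}{2\alpha+1}} .
\end{equation}
\end{theorem}

The limit \eqref{ratio} does not involve $\sigma$, and it can be arbitrarily small even for $r=1$. For rougher slopes of regular decay the ratio tends to one, but the difference can still be found exactly.

\begin{theorem}\label{rough}
Fix $r\ge1$. Suppose that, as $\rho\to0$, $S_r(\rho)\to\infty$ and $S_r(t\rho)/S_r(\rho)\to t^{m-1}$ for all $t>0$, where $0<m\le1$. Let $\rho_n$ solve $m(m+1)\rho^{2+\gamma}S_r(\rho)=\gamma\nu/n$. Then $\hat\rho_r/\rho_n\to1$ and $\hat\rho_0/\rho_n\to1$ in probability,
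\[
M_{n,r}\sim M_{n,0}\sim\Big\{1-m+\frac{m(m+1)}{1-\gamma}\Big\}\rho_nS_r(\rho_n),
\]
and
\[
\frac{M_{n,0}-M_{n,r}}{\rho_n}\longrightarrow\frac{4(m+\gamma)}{(1+m)(1-\gamma)(1+m+\gamma)}\,H_r .
\]
\end{theorem}

For example, if $|\beta_j|\sim Dj^{-\eta}$ with $1<2\eta<\alpha+1$, then $m=(2\eta-1)/\alpha$ and $\rho_n\asymp n^{-\alpha/(\alpha+2\eta)}$. The gain is of order $\rho_n$, against the order $\rho^2$ obtained in \cite{CP} under common tuning.

The regularity assumed in Theorem \ref{rough} cannot be dropped. Put
\[
\tau=\frac{3+\sqrt{8\alpha+1}}{4(\alpha-1)},\qquad
\Lambda_\alpha=\frac{(1+\tau)(1+3\tau)}{\tau(2+3\tau)}>1 .
\]

\begin{theorem}\label{reversal}
Fix $r\ge1$ and let $1<2\eta<\alpha+1$. For all $\beta$ in a dense $G_\delta$ subset of $\Theta_\eta$, we have $H_r>0$ and
\[
\limsup_{n\to\infty}\frac{M_{n,r}(\beta)}{M_{n,0}(\beta)}\ge\Lambda_\alpha .
\]
\end{theorem}

One has $\Lambda_2\approx1.35$, $\Lambda_4\approx1.81$, and $\Lambda_\alpha\sim(\alpha/2)^{1/2}$ as $\alpha\to\infty$. The three theorems lead to our main result.

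\begin{theorem}\label{dichotomy}
Fix $r\ge1$ and $\eta>1/2$, and consider the following properties.
\begin{itemize}
\item[] \textbf{Domination:} for each $\beta\in\Theta_\eta$ with $H_r>0$, $M_{n,r}(\beta)<M_{n,0}(\beta)$ for all sufficiently large $n$.
\item[] \textbf{Minimaxity:} $\sup_{\beta\in\Theta_\eta}M_{n,r}(\beta)=O(n^{-(2\eta-1)/(\alpha+2\eta)})$.
\end{itemize}
Domination holds if and only if $2\eta\ge\alpha+1$. Minimaxity holds if and only if $2\eta<\alpha+1$.
\end{theorem}

As in \cite{CP}, domination is meant in the eventual sense: the sample size from which it holds may depend on $\beta$.

\subsection{Practical Aspects}

\begin{remark}\label{cond}
Algorithm 1 of \cite{CP} takes $\hat r=\max\{j:\lh_1/\lh_j\le L^2\}$ for a fixed $L>1$. Suppose that no eigenvalue of $\K$ equals $\lambda_1/L^2$, and let $r=\max\{j:\lambda_1/\lambda_j\le L^2\}$. Then (A3) holds, and Theorems \ref{smooth}--\ref{dichotomy} remain true when $M_{n,r}$ is replaced by the MSE of the estimator that uses $\hat r$. The reason is given after \eqref{crude}.
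\end{remark}

To indicate the size of the effect, take $\lambda_j=j^{-2}$, $\beta_1=1$ and $|\beta_j|=4j^{-2}$ for $j\ge2$. This is the untruncated version of a design simulated in \cite{CP}. The limit \eqref{ratio} is about $0.70$ for $r=2$ and $0.44$ for $r=5$. Table 1 of \cite{CP} reports a ratio of $0.311/0.608\approx0.51$ under cross-validation. That experiment has $n=100$, non-Gaussian scores and a selected $r$, so it is only a rough point of comparison.

\section{The Case of Double Cross-Validation}\label{dbl}

By Theorem \ref{smooth}, a fixed $r$ cannot improve on the rate $n^{-\alpha/(2\alpha+1)}$ when $0<B_r<\infty$, however smooth the slope is. This barrier disappears when $r$ is selected too.

\begin{theorem}\label{double}
Let $(\hat r,\hat\rho)$ be a measurable minimiser of $G_r(\rho)$ over $0\le r\le N/2$ and $\rho\in[0,\infty]$. Under (A1) and (A2), for every $\eta>1/2$,
\[
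\sup_{\beta\in\Theta_\eta}\E\|\hat\beta_{\hat r,\hat\rho}-\beta\|^2=O\big(n^{-(2\eta-1)/(\alpha+2\eta)}\big).
\]
\end{theorem}

Thus, for $2\eta>\alpha+1$ and any $\beta\in\Theta_\eta$ with $B_r>0$, double cross-validation beats the condition index rule of Remark \ref{cond} by a power of $n$.

\section{Proofs of Formal Statements}\label{proofs}

We first put the problem in canonical form and prove three lemmas. Proposition \ref{master} then yields all the exact asymptotics, and Lemma \ref{rates} all the upper bounds. The letter $C$ denotes constants that do not depend on $n$. Events hold \emph{with overwhelming probability} (w.o.p.) if they fail with probability $O(n^{-k})$ for every $k$.

\subsection*{Canonical form}

An orthogonal transformation of the observations turns the centred data into $N$ independent observations $\mathbf y=\mathbf X\beta+\boldsymbol\epsilon$, with $N(0,\K)$ covariates and no intercept. Here $\Kh=\mathbf X^*\mathbf X/N$ has rank $N$ almost surely, and $\mathbf X\hat\phi_j=(N\lh_j)^{1/2}e_j$ for an orthonormal basis $(e_j)$ of $\mathbb R^N$. Let $b_j=\langle\beta,\hat\phi_j\rangle$ and $\theta_j=\lh_j^{1/2}b_j$, and let $\beta_\perp$ be the projection of $\beta$ on $\ker\Kh$. Then
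\[
z_j:=N^{-1/2}\langle e_j,\mathbf y\rangle=\theta_j+\sigma N^{-1/2}\xi_j,\qquad j\le N,
\]
where the $\xi_j$ are independent standard normal variables, independent of $\mathbf X$. For given $(r,\rho)$ put
\[
a_j=\frac{\rho\,\mathbf 1\{j>r\}}{\lh_j+\rho},\qquad s_j=1-a_j,\qquad w_j=a_j/\bar a,
\]
where a bar denotes the average over $j\le N$, and values at $\rho=0,\infty$ are limits. Then $\hat\beta_{r,\rho}=\sum s_j\lh_j^{-1/2}z_j\hat\phi_j$ and $G_r=\sum w_j^2z_j^2$. Define
\[
Q=\sum a_j^2\theta_j^2,\quad V=\frac{\sigma^2}{N}\sum(w_j-1)^2,\quad R=\frac{Q}{\bar a^2}+V,\quad W=\sum a_j^2b_j^2+\|\beta_\perp\|^2,
\]
where $Q/\bar a^2$ means $\sum w_j^2\theta_j^2$, and let $\tilde\sigma^2=\sigma^2N^{-1}\sum\xi_j^2$. Since $\bar w=1$, the criterion and the loss $\LL_r(\rho)=\|\hat\beta_{r,\rho}-\beta\|^2$ satisfy
\begin{align}
G_r-\tilde\sigma^2&=R+\frac{2\sigma}{\sqrt N}\sum w_j^2\theta_j\xi_j+\frac{\sigma^2}{N}\sum(w_j^2-1)(\xi_j^2-1),\label{Gdec}\\
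\LL_r&=W+\frac{\sigma^2}{N}\sum\frac{s_j^2}{\lh_j}-\frac{2\sigma}{\sqrt N}\sum\frac{a_js_jb_j}{\lh_j^{1/2}}\xi_j+\frac{\sigma^2}{N}\sum\frac{s_j^2}{\lh_j}(\xi_j^2-1).\label{Ldec}
\end{align}
We write $\partial=\rho\,d/d\rho$, so that $\partial a_j=-\partial s_j=a_js_j$.

\begin{lemma}\label{design}
\begin{itemize}
\item[(a)] If $x=x_n$ is deterministic and $1/n\le x\le n^{-\varepsilon}$ for some $\varepsilon>0$, then w.o.p.
\[
\|\K_x^{-1/2}(\Kh-\K)\K_x^{-1/2}\|\le C(x^{-\gamma}/n)^{1/2}.
\]
\item[(b)] W.o.p., $C^{-1}j^{-\alpha}\le\lh_j\le Cj^{-\alpha}$ for all $j\le N$.
\item[(c)] For $N\ge2$, $\E\lh_N^{-2}\le Cn^{2\alpha+2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We use the following consequence of the bounds of Koltchinskii and Lounici \cite{KL}. If $\hat\Sigma$ is the empirical covariance of $N$ independent $N(0,\Sigma)$ elements, $\|\Sigma\|\le1$ and $t\ge1$, then with probability at least $1-e^{-t}$,
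\[
\|\hat\Sigma-\Sigma\|\le C\big[\{(\operatorname{tr}\Sigma+t)/N\}^{1/2}+(\operatorname{tr}\Sigma+t)/N\big].
\]
Apply it with $\Sigma=\K\K_x^{-1}$, whose trace is at most $Cx^{-\gamma}$, and $t=x^{-\gamma}$.

(b) For $0\le J\le N$ we have $\sum_{j>J}\lh_j\le\sum_{j>J}\langle\Kh\phi_j,\phi_j\rangle$. Divided by $\sum_{j>J}\lambda_j$, the right side is a convex combination of $\chi^2_N/N$ variables. By the inequalities of Jensen and Chernoff, this combination exceeds $2$ with probability at most $(2/e)^{N/2}$. Taking $J=\lfloor j/2\rfloor$ gives the upper bound.

For the lower bound, $N\lh_j\ge\lambda_{4j}\varsigma_j^2$, where $\varsigma_j$ is the $j$th largest singular value of the $N\times4j$ matrix of standardised scores. The smallest singular value of a $k\times l$ standard Gaussian matrix, $k\ge l$, is at least $\sqrt k-\sqrt l-t$ with probability at least $1-e^{-t^2/2}$ (\cite{DS}, Theorem II.13). Apply this with $t=\sqrt N/4$ to an $N\times j$ submatrix if $j<N/4$, and to the transpose of a $j\times4j$ submatrix otherwise. It follows that w.o.p.\ $\lh_j\ge\lambda_{4j}/16$ for all $j\le N$.

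(c) The variable $\varsigma_N^{-2}$ is at most the trace of the inverse of an $N\times N$ Wishart matrix with $4N$ degrees of freedom. Each diagonal entry of that inverse has the law of $1/\chi^2_{3N+1}$. Hence $\E\varsigma_N^{-4}\le N^2/\{(3N-1)(3N-3)\}\le1$.
\end{proof}

\begin{lemma}\label{noise}
Let the entries of $v(\rho)\in\mathbb R^N$ be rational functions of $\rho$, with no poles in $(0,\infty)$, with degrees at most $n^{C}$, and with coefficients determined by $\mathbf X$. Then w.o.p., uniformly over all such $v$,
\begin{equation}\label{nb}
\Big|\sum v_j(\rho)\xi_j\Big|+\Big|\sum v_j(\rho)(\xi_j^2-1)\Big|\le\|v(\rho)\|\log^2n\qquad\text{for all }\rho>0 .
\end{equation}
Here uniformity means that the bound on the failure probability does not depend on $v$.
\end{lemma}

\begin{proof}
Condition on $\mathbf X$ and assume $v\not\equiv0$. Then $v$ has polynomially many zeros. The square of each coordinate of $v/\|v\|$ is rational of polynomial degree, so that coordinate has polynomially many intervals of monotonicity. Hence $v/\|v\|$ traces polynomially many arcs of polynomial total length, and its range has an $n^{-2}$-net of polynomial size.

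For a fixed unit vector, Bernstein's inequality shows that the left side of \eqref{nb} exceeds $\frac12\log^2n$ with probability at most $C\exp(-C^{-1}\log^2n)$. Take a union bound over the net. The approximation error is at most $2/n$, because w.o.p.\ the vectors $(\xi_j)$ and $(\xi_j^2-1)$ have norm at most $n$.
\end{proof}

Let $E_n$ be the event on which Lemma \ref{design}(a) holds for $x=1/n$, Lemma \ref{design}(b) holds, and \eqref{nb} holds for the following vectors:
\begin{itemize}
\item the coordinate vectors and $(1,\dots,1)$;
\item the four coefficient vectors of the noise sums in \eqref{Gdec} and \eqref{Ldec}, together with their images under $\partial$ and $\partial^2$, for every $r\le N/2$.
\end{itemize}
Then $E_n$ holds w.o.p., uniformly in $\beta$. For the undifferentiated vectors, \eqref{nb} extends to $\rho=0,\infty$ by continuity. Off $E_n$ we use only
\begin{equation}\label{crude}
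\sup_{r,\rho}\LL_r(\rho)\le2\|\beta\|^2+2\tilde\sigma^2/\lh_N .
\end{equation}
By Lemma \ref{design}(c), the right side has second moment $O(n^{2\alpha+2})$. So the complement of $E_n$ contributes $O(n^{-k})$, for every $k$, to each MSE below, uniformly over bounded sets of $\beta$. \emph{From now on we work on $E_n$, and all limits and order symbols are uniform over $E_n$.}

With $\delta_n=Cn^{-(1-\gamma)/2}\to0$, Lemma \ref{design}(a) and the min-max principle give
\begin{equation}\label{sand}
(1-\delta_n)\K_\rho\preceq\Kh_\rho\preceq(1+\delta_n)\K_\rho\quad(\rho\ge1/n),\qquad|\lh_j-\lambda_j|\le\delta_n(\lambda_j+1/n).
\end{equation}
In particular $\|\Kh-\K\|\to0$. In the setting of Remark \ref{cond}, $\hat r=r$ on $E_n$ for large $n$. Since \eqref{crude} is uniform in $r$, the proofs below cover that remark.

Let $\rho\to0$ with $n\rho\to\infty$, and put $d=(c/\rho)^\gamma$. By \eqref{sand}, $\lh_{\lceil ud\rceil}/\rho\to u^{-\alpha}$ for each $u>0$. Lemma \ref{design}(b) and dominated convergence then show that
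\begin{equation}\label{riem}
\frac1d\sum_jf(\lh_j/\rho)\longrightarrow\int_0^\infty f(u^{-\alpha})\,du
\end{equation}
for every continuous $f$ with $|f(x)|\le C\min(1,x)$. The integral equals $\Gamma(2-\gamma)\Gamma(1+\gamma)$ for $f(x)=x^2/(1+x)^2$. For $f(x)=x/(1+x)^2$ it equals the same number divided by $\alpha-1$.

\begin{lemma}\label{crit}
For each $r$, $Q$ is non-decreasing and $V$ is non-increasing in $\rho$, and $R\ge Q+V$. Moreover, for all $r\le N/2$ and $\rho\in[0,\infty]$,
\[
|G_r-\tilde\sigma^2-R|\le R/2+Cn^{-1}\log^4n .
\]
\end{lemma}

\begin{proof}
The claims about $Q$ and $R$ follow from $\partial a_j\ge0$ and $\bar a\le1$. With $T_k=\sum_{j>r}(\lh_j+\rho)^{-k}$ we have $V=\sigma^2(NT_2/T_1^2-1)$. The derivative of $T_2/T_1^2$ is $2(T_2^2-T_1T_3)/T_1^3$, which is non-positive by the Cauchy--Schwarz inequality.

By Lemma \ref{design}(b), the eigenvalues $\lh_j$ with $j>N/2$ are all within a constant factor of $\lh_N$. Hence $w_j\le C$ for all $j$, $r$ and $\rho$. The coefficient vectors in \eqref{Gdec} therefore have squared norms at most $CR$ and $CNR$. By \eqref{nb}, the two noise terms are at most $C(R/n)^{1/2}\log^2n$, which gives the result.
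\end{proof}

\subsection*{The local limit}

\begin{proposition}\label{master}
Fix $r\ge0$. Let $\beta=\beta^{(n)}$ be a bounded sequence whose first $r$ coefficients do not depend on $n$. Let $\rho_n\to0$ satisfy $n\rho_n\to\infty$ and
\[
A_n:=\frac{\nu}{n\rho_n^{2+\gamma}}\to A\in(0,\infty].
\]
Suppose that $S_r(t\rho_n)/A_n\to\psi(t)$ for every $t>0$, where $\psi$ is smooth and $q(t):=t^2\{t\psi(t)\}'\to\infty$ as $t\to\infty$. Put
\[
p(t)=q(t)+t^{-\gamma},\qquad\ell(t)=-t^2\psi'(t)+\frac{t^{-1-\gamma}}{\alpha-1},
\]
and let $\mathcal T$ be the set of minimisers of $p$ on $(0,\infty)$.
\begin{itemize}
\item[(a)] On $E_n$, $\operatorname{dist}(\hat\rho_r/\rho_n,\mathcal T)\to0$. Every limit point of $M_{n,r}/(\rho_nA_n)$ lies in $[\min_{\mathcal T}\ell,\max_{\mathcal T}\ell]$.
\item[(b)] If $A=\infty$, $\mathcal T=\{1\}$ and $p''(1)>0$, then $(M_{n,0}-M_{n,r})/\rho_n\to-2H_r\ell'(1)/p''(1)$.
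\end{itemize}
\end{proposition}

\begin{proof}
Put $u_n=\rho_n^2A_n=\nu\rho_n^{-\gamma}/n$. Then $u_n\to0$. Since $A_n$ is bounded away from zero, $nu_n$ grows at least like a power of $n$. In Steps 1 and 2, functions of $\rho$ are evaluated at $\rho=t\rho_n$. Convergence in $C^k$ refers to compact sets of $t\in(0,\infty)$.

\emph{Step 1: the bias terms.} Let $\hat S_r(\rho)=\sum_{j>r}b_j^2/(\lh_j+\rho)+\|\beta_\perp\|^2/\rho$. Then
\[
Q=\rho^2(\rho\hat S_r)',\qquad W=-\rho^2\hat S_r' .
\]
Since $\hat S_0=\langle\beta,\Kh_\rho^{-1}\beta\rangle$, \eqref{sand} gives $\hat S_0=\{1+O(\delta_n)\}S_0$. Also $S_0-S_r\to H_r$, and $\hat S_0-\hat S_r\to H_r$ by (A3) and $\|\Kh-\K\|\to0$. Hence $\hat S_r(t\rho_n)/A_n\to\psi(t)$.

These functions of $t$ are completely monotone, so each of their derivatives is convex or concave. Pointwise convergence therefore implies locally uniform convergence of every derivative. Consequently, in $C^2$,
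\[
Q/u_n\to q(t),\qquad\rho_nW/u_n\to-t^2\psi'(t).
\]
In particular $q\ge0$, and $\mathcal T$ is non-empty and compact.

\emph{Step 2: the variance and noise terms.} For $j>r$ we have $s_j^2/\lh_j=a_js_j/\rho$, and the first $r$ terms of the sums below are $O(1)$. So \eqref{riem} gives
\[
\frac{\sigma^2}{Nu_n}\sum s_j^2\to t^{-\gamma},\qquad\frac{\rho_n\sigma^2}{Nu_n}\sum\frac{s_j^2}{\lh_j}\to\frac{t^{-1-\gamma}}{\alpha-1},\qquad\bar s=O(u_n).
\]
For $k\le3$ we have $|\partial^ks_j|\le Cs_j$ and $|\partial^ka_j|\le Ca_j$. Thus the two limits hold in $C^2$, and $\partial^k\bar s=O(u_n)$. Since $V=\sigma^2(N^{-1}\sum s_j^2-\bar s^2)/\bar a^2$, we obtain $V/u_n\to t^{-\gamma}$ and $R/u_n\to p$ in $C^2$.

Note that $w_j-1=(\bar s-s_j)/\bar a$ and $s_j^2/\lh_j\le C/\rho$. For $k\le2$, the coefficient vectors in \eqref{Gdec} and \eqref{Ldec} therefore satisfy
\begin{align*}
\|\partial^k(w_j^2\theta_j)\|^2&\le CQ=O(u_n),&
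\|\partial^k(w_j^2-1)\|^2&\le C\textstyle\sum(s_j+\bar s)^2=O(nu_n),\\
\|\partial^k(a_js_jb_j\lh_j^{-1/2})\|^2&\le CW/\rho=O(u_n/\rho_n^2),&
\|\partial^k(s_j^2/\lh_j)\|^2&\le C\rho^{-1}\textstyle\sum s_j^2/\lh_j=O(nu_n/\rho_n^2).
\end{align*}
Apply \eqref{nb}, noting that $(u_n/n)^{1/2}\log^2n=o(u_n)$. This gives, in $C^2$,
\begin{equation}\label{loc}
g_r(t):=\frac{G_r(t\rho_n)-\tilde\sigma^2}{u_n}\to p(t),\qquad\frac{\LL_r(t\rho_n)}{\rho_nA_n}\to\ell(t).
\end{equation}

\emph{Step 3: localisation.} Fix $T>1$. By Lemma \ref{crit}, for every $\rho\in[0,\infty]$ outside $[\rho_n/T,T\rho_n]$,
\[
\frac{G_r(\rho)-\tilde\sigma^2}{u_n}\ge\frac{\min\{V(\rho_n/T),Q(T\rho_n)\}}{2u_n}-o(1)=\frac{\min\{T^\gamma,q(T)\}}{2}-o(1).
\]
For large $T$ the last constant exceeds $p(1)$. Hence $\hat t_r:=\hat\rho_r/\rho_n$ eventually lies in $[1/T,T]$. Part (a) now follows from \eqref{loc} on taking expectations.

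\emph{Step 4: the difference.} In case (b), the hypotheses hold also with $0$ in place of $r$ and the same $\psi$, because $0\le S_0-S_r\le H_r$. So $\hat t_0\to1$ and $\hat t_r\to1$. Put $a_j^0=\rho/(\lh_j+\rho)$, $h_1=\sum_{j\le r}a_j^0$ and $h_2=\sum_{j\le r}(a_j^0z_j)^2$. With $\bar a$ referring to the index $r$, we have the identity
\[
G_0=G_r\Big(1+\frac{h_1}{N\bar a}\Big)^{-2}+\frac{h_2}{(\bar a+h_1/N)^2}.
\]
At $\rho=t\rho_n$, and in $C^1$, we have $G_r=O(1)$, $\bar a\to1$ and $h_1=O(\rho_n)$. Since $|\xi_j|\le\log^2n$, we have $\sum_{j\le r}z_j^2/\lh_j^2\to H_r$, and so $h_2/\rho_n^2\to H_rt^2$ in $C^1$. As $\rho_n/n=o(\rho_n^2)$, it follows that $A_n(g_0-g_r)\to H_rt^2$ in $C^1$. By the first-order conditions and the mean value theorem,
\[
0=g_0'(\hat t_0)-g_r'(\hat t_r)=\{p''(1)+o(1)\}(\hat t_0-\hat t_r)+\{2H_r+o(1)\}/A_n .
\]
Hence $A_n(\hat t_0-\hat t_r)\to-2H_r/p''(1)$.

At a common $\rho=O(\rho_n)$, the two losses differ only in the first $r$ coordinates. With $\Delta_j=\sigma\xi_j(N\lh_j)^{-1/2}$, which is $o(1)$ for $j\le r$,
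\[
\LL_0(\rho)-\LL_r(\rho)=\sum_{j\le r}\big[\{\Delta_j-a_j^0(b_j+\Delta_j)\}^2-\Delta_j^2\big]=o(\rho_n).
\]
Using this at $\rho=\hat\rho_0$, and then \eqref{loc},
\[
\LL_0(\hat\rho_0)-\LL_r(\hat\rho_r)=o(\rho_n)+\rho_nA_n\{\ell'(1)+o(1)\}(\hat t_0-\hat t_r)=\rho_n\Big\{-\frac{2H_r\ell'(1)}{p''(1)}+o(1)\Big\}.
\]
Taking expectations proves (b).
\end{proof}

\subsection*{Upper bounds}

The next lemma passes from prediction error to estimation error by splitting the spectrum, as is done for a known operator in \cite{JK}. Given $\eta>1/2$, set
\begin{equation}\label{xd}
x=n^{-\alpha/(\alpha+2\eta)},\qquad d=x^{-\gamma},\qquad m=(2\eta-1)/\alpha .
\end{equation}
Then $x^m$ is the minimax rate and $d/n=x^{1+m}$. We add to the definition of $E_n$ the bound of Lemma \ref{design}(a) at this $x$. Let $\Pi$ be the spectral projection of $\Kh$ for the interval $[0,x]$.

\begin{lemma}\label{rates}
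On $E_n$, for large $n$ and uniformly over $\beta\in\Theta_\eta$, the following hold.
\begin{itemize}
\item[(a)] $\|\Pi\beta\|^2=O(x^m)$.
\item[(b)] Let $(\hat r,\hat\rho)$ minimise $G_r(\rho)$ over $I\times[0,\infty]$, where $I\subseteq\{0,\dots,\lfloor N/2\rfloor\}$. If $R=O(d/n)$ at some point of this set, then $\LL_{\hat r}(\hat\rho)=O(x^m)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\beta'=\sum_{\lambda_j>2x}\beta_j\phi_j$, so that $\|\beta-\beta'\|^2\le Cx^m$. Iterating the identity $\Pi f=\Kh\Pi\K^{-1}f+\Pi(\K-\Kh)\K^{-1}f$ gives
\[
\Pi\beta'=\sum_{k\ge0}\Kh^k\Pi(\K-\Kh)\K^{-k-1}\beta',
\]
the remainder after $k$ steps having norm at most $2^{-k}\|\beta\|$. By \eqref{sand}, $\|\Pi\K_x^{1/2}\|^2\le2\|\Pi\Kh_x\Pi\|\le4x$. Also $\|\K_x^{1/2}\K^{-k-1}\beta'\|\le2(2x)^{-k-1/2}\|\beta\|$. By Lemma \ref{design}(a), the $k$th term has norm at most $C2^{-k}(d/n)^{1/2}$. Thus $\|\Pi\beta'\|^2\le Cx^{1+m}$.

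(b) Since $\log^4n=o(d)$, Lemma \ref{crit} shows that $R=O(d/n)$ at $(\hat r,\hat\rho)$. At that point, therefore, $Q=O(d/n)$ and $\sum(w_j-1)^2\le C_1d$ for a constant $C_1$. The first bound and (a) give
\[
W\le\|\Pi\beta\|^2+Q/x=O(x^m).
\]
The second gives $\hat r\le C_1d$, because $w_j=0$ for $j\le\hat r$.

Now fix $\varepsilon>0$ and consider the point $(\hat r,\varepsilon x)$. There $\sum s_j=O(d)$, so $\bar a\ge3/4$ for large $n$, and $w_j\le2/3$ whenever $\lh_j\ge\varepsilon x$. By Lemma \ref{design}(b), there are more than $9C_1d$ such indices if $\varepsilon$ is small enough. Then $\sum(w_j-1)^2>C_1d$ at this point, and the monotonicity of $V$ forces $\hat\rho\ge\varepsilon x$.

The bounds on $\hat r$ and $\hat\rho$ imply that, at $(\hat r,\hat\rho)$,
\[
s_j^2/\lh_j\le Cx^{-1}\min(1,\lh_j/x)\qquad\text{for all }j.
\]
This vector has sum $O(d/x)$ and norm $O(d^{1/2}/x)$. By \eqref{nb}, $\sum s_j^2\xi_j^2/\lh_j=O(d/x)$. Finally, $\LL_{\hat r}(\hat\rho)\le2W+2\sigma^2N^{-1}\sum s_j^2\xi_j^2/\lh_j=O(x^m)$.
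\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{smooth}]
Suppose first that $B_r>0$. Apply Proposition \ref{master}(a) with $\rho_n=(\nu/n)^{1/(2+\gamma)}$, so that $A_n=1$ and $\psi\equiv B_r$. The function $p(t)=B_rt^2+t^{-\gamma}$ has the unique minimiser $t_*=(2\alpha B_r)^{-1/(2+\gamma)}$. Hence $M_{n,r}\sim\rho_nt_*^{-1-\gamma}/(\alpha-1)$, as claimed.

If $B_r=0$, then $\beta$ lies in the span of $\phi_1,\dots,\phi_r$. Choose $\eta>(\alpha+1)/2$, take $D$ so large that $\beta\in\Theta_\eta$, and use the notation \eqref{xd}. By (A3), the projections on the first $r$ eigenfunctions of $\K$ and of $\Kh$ differ by $O(\|\Kh-\K\|)$. At the point $(r,\infty)$ we thus have
\[
Q\le\lh_1\sum_{j>r}b_j^2\le C\|\Kh-\K\|^2=O(d/n),\qquad V=\frac{\sigma^2r}{N-r},\qquad\bar a\ge\tfrac12 .
\]
Lemma \ref{rates} with $I=\{r\}$ gives $M_{n,r}=O(x^m)$. This is $o(n^{-\alpha/(2\alpha+1)})$, because
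\begin{equation}\label{expo}
\frac{2\eta-1}{\alpha+2\eta}>\frac{\alpha}{2\alpha+1}\iff2\eta>\alpha+1 .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{rough}]
The function $\rho S_r(\rho)$ is continuous, increasing and bounded by $\|\beta\|^2$. So $\rho_n$ is well defined, $\rho_n\to0$, and $\rho_n^{1+\gamma}\ge1/(Cn)$, whence $n\rho_n\to\infty$. With $\kappa=\gamma/\{m(m+1)\}$ we have $A_n=S_r(\rho_n)/\kappa\to\infty$. Proposition \ref{master} applies to both $r$ and $0$ with $\psi(t)=\kappa t^{m-1}$, and
\[
p(t)=\frac{\gamma\,t^{m+1}}{m+1}+t^{-\gamma},\qquad\ell(t)=\kappa(1-m)t^m+\frac{\gamma\,t^{-1-\gamma}}{1-\gamma}.
\]
Here $\mathcal T=\{1\}$ and $p''(1)=\gamma(1+m+\gamma)$. Moreover,
\[
\frac{\ell(1)}{\kappa}=1-m+\frac{m(m+1)}{1-\gamma},\qquad
\ell'(1)=\gamma\Big(\frac{1-m}{1+m}-\frac{1+\gamma}{1-\gamma}\Big)=-\frac{2\gamma(m+\gamma)}{(1+m)(1-\gamma)} .
\]
The assertions follow from parts (a) and (b) of the proposition.
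\end{proof}

\begin{proof}[Proof of Theorem \ref{reversal}]
\emph{Step 1: adding a block.} Let $\beta^\circ\in\Theta_\eta$ have finitely many non-zero coefficients, with $H:=H_r>0$ and $B:=B_r>0$. Such slopes are dense in $\Theta_\eta$. Fix $\varepsilon,\zeta>0$, and define $\rho_n$ by $A_n=\zeta/\varepsilon$. Let $J=\lfloor(c/\rho_n)^\gamma\rfloor$, $J'=\lceil J/\log J\rceil$, and
\[
\beta^{(n)}=\beta^\circ+\sum_{J<j\le J+J'}\Big(\frac{\lambda_j}{\varepsilon J'}\Big)^{1/2}\phi_j .
\]
The squares of the new coefficients are $O(J^{-\alpha-1}\log J)$. Since $2\eta<\alpha+1$, we have $\beta^{(n)}\in\Theta_\eta$ for large $n$, and clearly $\beta^{(n)}\to\beta^\circ$.

Uniformly on the block, $\lambda_j/\rho_n\to1$. So Proposition \ref{master} applies with $\zeta\psi(t)=\varepsilon b+1/(1+t)$, where $b=B$ for the hybrid and $b=B+H$ for the Tikhonov estimator. Writing $h(t)=t^\gamma(1+2t)/(1+t)^2$, we find
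\[
\zeta p(t)-1=f_b(t):=\varepsilon bt^2+t^{-\gamma}\{\zeta-h(t)\},\qquad
\zeta\ell(t)=\frac{t^2}{(1+t)^2}+\frac{\zeta\,t^{-1-\gamma}}{\alpha-1}.
\]
The function $\ell$ is the same for both estimators.

\emph{Step 2: separating the minimisers.} The function $h$ vanishes at $0$ and $\infty$, and
\[
\frac{th'(t)}{h(t)}=\gamma-\frac{2t^2}{(1+t)(1+2t)}
\]
is strictly decreasing. Hence $h$ has a unique maximiser, the positive root $\tau$ of $2(\alpha-1)\tau^2=1+3\tau$. Let $F(b)=\min_{u>0}\{bu^2+h(\tau)u^{-\gamma}\}$, which is strictly increasing in $b$. Choose $\mu$ with $F(B)<\mu<F(B+H)$, and set
\[
\varepsilon'=\varepsilon^{\gamma/(2+\gamma)},\qquad\zeta=h(\tau)+\mu\tau^\gamma\varepsilon' .
\]
Let $\varepsilon\to0$, and let $t_\varepsilon$ be any minimiser of $f_b$. Evaluating $f_b$ at $\tau$ and at points $u\varepsilon^{-1/(2+\gamma)}$ shows that
\begin{equation}\label{wells}
f_b(t_\varepsilon)\le[\min\{\mu,F(b)\}+o(1)]\,\varepsilon' .
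\end{equation}
Since $f_b(t)\ge t^{-\gamma}\{h(\tau)-h(t)\}$, the only possible limit points of $t_\varepsilon$ in $[0,\infty]$ are $\tau$ and $\infty$. Along a sequence with $t_\varepsilon\to\tau$,
\[
f_b(t_\varepsilon)\ge t_\varepsilon^{-\gamma}\mu\tau^\gamma\varepsilon'=\{\mu+o(1)\}\varepsilon' .
\]
Along a sequence with $t_\varepsilon\to\infty$,
\[
f_b(t_\varepsilon)\ge\varepsilon bt_\varepsilon^2+\{h(\tau)-o(1)\}t_\varepsilon^{-\gamma}\ge\{F(b)-o(1)\}\varepsilon' .
\]
Comparison with \eqref{wells} shows that all minimisers tend to $\infty$ when $b=B$, and to $\tau$ when $b=B+H$.

At the minimisers for the hybrid, therefore, $\zeta\ell\to1$. At those for the Tikhonov estimator, using $1/(\alpha-1)=2\tau^2/(1+3\tau)$,
\[
\zeta\ell\to\frac{1}{(1+\tau)^2}\Big\{\tau^2+\frac{2\tau(1+2\tau)}{1+3\tau}\Big\}=\frac{\tau(2+3\tau)}{(1+\tau)(1+3\tau)}=\frac1{\Lambda_\alpha}.
\]
Given $\Lambda<\Lambda_\alpha$, first fix $\varepsilon$ small enough and then let $n\to\infty$. Proposition \ref{master}(a) gives $M_{n,r}(\beta^{(n)})>\Lambda M_{n,0}(\beta^{(n)})$ for all large $n$.

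\emph{Step 3: a fixed slope.} For fixed $n$, the law of $(\mathbf X,\mathbf y)$ is continuous in $\beta$ in total variation. Indeed, the Kullback--Leibler divergence between $\beta$ and $\beta'$ is $N\|\K^{1/2}(\beta-\beta')\|^2/(2\sigma^2)$. By \eqref{crude}, the fourth moments of the estimators are bounded over bounded sets of $\beta$. Hence $M_{n,r}$ and $M_{n,0}$ are continuous in $\beta$. The sets
\[
O_k=\{\beta\in\Theta_\eta:\ H_r>0,\text{ and }M_{n,r}>(\Lambda_\alpha-1/k)M_{n,0}\text{ for some }n\ge k\},\qquad k>2r,
\]
are thus open in $\Theta_\eta$, and they are dense by Steps 1 and 2. Since $\Theta_\eta$ is closed in $\HH$, Baire's theorem shows that $\bigcap_kO_k$ is a dense $G_\delta$ subset of it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
\emph{Case $2\eta>\alpha+1$.} Every $\beta\in\Theta_\eta$ has $B_0<\infty$, so domination follows from \eqref{ratio}. Theorem \ref{smooth} and \eqref{expo}, applied to any $\beta$ with $B_r>0$, show that minimaxity fails.

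\emph{Case $2\eta=\alpha+1$.} Let $\beta\in\Theta_\eta$ have $H_r>0$. If $B_0<\infty$, use \eqref{ratio}. Otherwise $S_r(\rho)\to\infty$, while
\[
|\partial S_r(\rho)|\le C\sum_j\frac{\rho j^{-\alpha-1}}{(j^{-\alpha}+\rho)^2}\le C\rho\sum_{j\le\rho^{-\gamma}}j^{\alpha-1}+\frac C\rho\sum_{j>\rho^{-\gamma}}j^{-\alpha-1}=O(1).
\]
So $S_r(t\rho)/S_r(\rho)\to1$, and Theorem \ref{rough} with $m=1$ gives domination. For $\beta_j=Dj^{-\eta}$ we have $S_r(\rho)\asymp\log(1/\rho)$, and the same theorem gives
\[
M_{n,r}\asymp n^{-\alpha/(2\alpha+1)}(\log n)^{(\alpha+1)/(2\alpha+1)} .
\]
The minimax rate here is $n^{-\alpha/(2\alpha+1)}$, so minimaxity fails.

\emph{Case $2\eta<\alpha+1$.} Domination fails by Theorem \ref{reversal}. In the notation \eqref{xd} we have $m<1$, and splitting the sum at $j=d$ gives $S_0(x)\le Cx^{m-1}$ on $\Theta_\eta$. At the point $(r,x)$, \eqref{sand} yields
\[
Q\le x^2\hat S_0(x)\le2x^2S_0(x)=O(d/n),
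\]
and \eqref{riem} yields $\bar a\to1$ and $V=O(d/n)$. Lemma \ref{rates} with $I=\{r\}$ proves minimaxity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{double}]
In the notation \eqref{xd}, let $r$ be the number of $\lh_j$ that exceed $x$. By Lemma \ref{design}(b), $r\le Cd\le N/2$ for large $n$. At the point $(r,\infty)$ we have $\bar a\ge1/2$ and $V=\sigma^2r/(N-r)=O(d/n)$. Lemma \ref{rates}(a) gives $Q\le x\|\Pi\beta\|^2=O(d/n)$. The result follows from Lemma \ref{rates}(b) with $I=\{0,\dots,\lfloor N/2\rfloor\}$.
\end{proof}

\end{document}
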